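# Minimax rates for testing whether a covariate enters the optimal linear treatment rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear individualized treatment rule is often reported with a p-value for each covariate. We determine how small a coefficient of the optimal linear rule can be detected when the treatment effect has no parametric form. We assume bounded outcomes, sub-Gaussian covariates and a curvature condition on the value. We also assume that the treatment effect times the conditional density of one anchor covariate is $\nu$-Hölder in that covariate, with $\nu\ge1$.

Suppose that the rule uses $s$ of $p$ covariates, with $s\le p^\gamma$ for a fixed $\gamma<1/2$ and $s\log(ep)\le n$. The minimax separation rate in a randomized trial of size $n$ is then
$$n^{-\nu/(2\nu+1)}+(s\log p/n)^{(2\nu-1)/(2\nu+1)}.$$
Without sparsity, and with $p\le n$, it is
$$n^{-\nu/(2\nu+1)}+(p/n)^{\nu^2/(2\nu+1)},$$
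up to a factor $(\log n)^{\nu/2}$ in the second term. The upper bounds are attained in polynomial time and require no sparsity of the inverse Hessian. They also hold for observational data when the product of the errors in the propensity and outcome models is at most of the order of the rate. The results apply as well to Manski's binary choice model.

## 1 Introduction

An individualized treatment rule (ITR) recommends a treatment on the basis of a patient's characteristics. Investigators often restrict attention to linear rules because they want to learn which characteristics should influence the decision. Zhao et al. (2019) give hypothesis generation as a motivation for efficient augmentation and relaxation learning (EARL), and their data analysis reports a permutation p-value for each coefficient. They do not study the validity or power of such tests. We ask what any test of this kind can achieve.

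One approach is to model the treatment effect. A linear model permits debiased or decorrelated inference (Zhang and Zhang, 2014; Javanmard and Montanari, 2014; Ning and Liu, 2017), and so does a single-index model (Wu et al., 2023). For sparse linear regression with $s\le p^\gamma$ and $\gamma<1/2$, Cai and Guo (2017) showed that the optimal confidence interval for one coefficient has length of order $n^{-1/2}+s\log p/n$. These guarantees depend on the postulated model.

A second approach defines the target as the maximizer of the mean outcome over linear rules (Zhang et al., 2012). EARL replaces this criterion with a convex relaxation, for which Liang et al. (2022) developed high-dimensional inference. However, a relaxed coefficient can be nonzero when the optimal rule ignores the covariate (Remark 1).

The unrelaxed problem is a form of maximum score estimation (Manski, 1975; Kim and Pollard, 1990). In fixed dimension, smoothing gives the optimal rate $n^{-\nu/(2\nu+1)}$ (Horowitz, 1992, 1993), and Wu and Wang (2021) used smoothing for inference on ITRs. Shi et al. (2019) test nonparametrically whether a set of covariates alters the optimal decision.

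In growing dimension, Mukherjee et al. (2021) and Feng et al. (2022) studied minimax estimation of the whole coefficient vector. The closest work on one coefficient is Feng et al. (2024), who construct a smoothed decorrelated score test for a linear threshold. Their sufficient conditions include sparsity of the decorrelating direction. To our knowledge, the optimal rate for one coefficient has not been found, nor has the dimension at which the fixed-dimensional rate is lost.

We answer both questions for sparse rules with $s\le p^\gamma$ and for rules without sparsity, under Assumptions 1–3 below.

- For sparse rules, the fixed-dimensional rate is attainable if and only if $s\log p=O(n^{(\nu-1)/(2\nu-1)})$.
- Without sparsity, the boundary is $p\asymp n^{1-1/\nu}$, up to a logarithmic factor.
- When $\nu=1$, the rate for one coefficient of a sparse rule is $(s\log p/n)^{1/3}$. The whole vector can be estimated in Euclidean norm at this rate, so no debiasing method improves on it.

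The lower bounds hold in a randomized trial with a known covariate distribution, in which the optimal rule among all measurable rules is linear. The upper bounds use the doubly robust weights of EARL without the convex relaxation.

Section 2 constructs the estimators, Section 3 states their properties and the lower bounds, and Section 4 discusses open questions. Proofs are in the appendices.

## 2 Methods

### 2.1 Background and preliminaries

We observe $n$ independent copies of $(X,A,Y)$, where $A\in\{-1,1\}$ is the treatment and larger outcomes $Y$ are preferred. Write $X=(X_0,Z)$. The anchor $X_0$ is a continuous covariate whose coefficient is normalized to one, and $Z\in\mathbb R^p$ may include an intercept. Let
$$\pi(a;x)=P(A=a\mid X=x),\qquad Q(x,a)=E(Y\mid X=x,A=a),$$
and let $\tau(x)=Q(x,1)-Q(x,-1)$.

For $b$ in the closed Euclidean unit ball $\mathbb B$, consider the rule $d_b(x)=\operatorname{sgn}(x_0+b^\top z)$. Under consistency, ignorability and positivity, its value is $V(b)=E\,Q\{X,d_b(X)\}$. Let $f(t\mid z)$ be the conditional density of $X_0$, and put $g(t,z)=\tau(t,z)f(t\mid z)$. Then
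$$V(b)=E\,Q(X,-1)+E\int_{-b^\top Z}^\infty g(t,Z)\,dt,\qquad G(b):=\nabla V(b)=E\{g(-b^\top Z,Z)Z\}.$$
Let $\theta$ maximize $V$ over $\mathbb B$. We test $H_0:\theta_1=0$, which says that $Z_1$ can be dropped from the rule without loss of value.

Throughout, $\ell=\lceil\nu\rceil-1$ and $e_1$ is the first coordinate vector. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a multilinear map.

**Remark 1.** Convex relaxation changes the hypothesis. Let $X_0$ be standard normal and let $Z_1$ and $A$ be fair signs, all independent. Let $Y\in\{-1,1\}$ have conditional mean
$$A\{\tfrac12\tanh X_0+\tfrac14Z_1\tanh^2X_0\}.$$
The optimal rule is $\operatorname{sgn}(x_0)$. With logistic loss, the true propensity and a zero outcome model, EARL is logistic regression of $AY$ on $X$. At any score that depends only on $X_0$, the logistic risk has derivative $-\frac18E\tanh^2X_0\ne0$ in the coefficient of $Z_1$. The relaxed coefficient is therefore nonzero although $H_0$ holds.

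### 2.2 Augmentation for derivatives of the value function

Let $\hat\pi$ and $\hat Q$ be working models. They may be fitted on separate data, on which we condition. Following Zhao et al. (2019), set
$$W_a=\frac{I(A=a)}{\hat\pi(a;X)}\{Y-\hat Q(X,a)\}+\hat Q(X,a),\qquad \Gamma=W_1-W_{-1}.$$
Then
$$E(\Gamma\mid X)-\tau(X)=\sum_{a=\pm1}a\Big\{\frac{\pi(a;X)}{\hat\pi(a;X)}-1\Big\}\{Q(X,a)-\hat Q(X,a)\}.\tag{1}$$
Let $\bar e(z)$ be a measurable bound on $\sum_a|\pi-\hat\pi|\,|Q-\hat Q|$ that holds for all $x_0$, and define the product error $\varepsilon=\{E\bar e(Z)^2\}^{1/2}$. If either working model equals the truth, we may take $\varepsilon=0$.

Fix a smooth kernel $K$ supported in $[-1,1]$, with $\int K=1$ and $\int t^iK(t)\,dt=0$ for $1\le i\le\ell$. On a block of $N$ observations with empirical measure $\mathbb P_N$, we estimate the $j$th derivative of $G$, for $0\le j\le\ell$, by
$$\hat G_h^{(j)}(b)[u_1,\dots,u_j]=\mathbb P_N\Big[\frac{\Gamma}{h^{j+1}}K^{(j)}\Big(\frac{X_0+b^\top Z}{h}\Big)Z\prod_{i=1}^j(u_i^\top Z)\Big].$$
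We write $\hat G_h$ for $\hat G_h^{(0)}$.

### 2.3 Estimating one coefficient of a sparse rule

Define
$$r_0=n^{-\frac{\nu}{2\nu+1}},\qquad r_S=r_0\vee\Big\{\frac{s\log(ep)}n\Big\}^{\frac{2\nu-1}{2\nu+1}},\qquad r_D=r_0\vee\Big(\frac pn\Big)^{\frac{\nu^2}{2\nu+1}}.$$
The effective dimension is $\kappa=s\log(ep)$ in this subsection and $\kappa=p$ in the next. In both, put
$$h=(\kappa/n)^{1/(2\nu+1)},\qquad \rho=h^\nu=\{\kappa/(nh)\}^{1/2}.$$
The tuning constants $\mu$ and $c_*$ are small, and $C_1,C_2,C_3$ are large. If $\kappa>c_*n$, we estimate $\theta_1$ by zero. Otherwise we divide the sample into thirds. From each of the first two thirds we take disjoint blocks of sizes $n_i=\lfloor n/(6i^2)\rfloor$, for $1\le i\le J=\lceil C_1\log(1/\rho)\rceil$.

**Step 1: initial estimate.** Let $\mathcal H$ keep the $s'=\lceil C_2s\rceil$ entries of largest magnitude, or all entries if $s'\ge p$. Let $\Pi$ be the projection onto $\mathbb B$. Starting from $b^{(J)}=0$, compute
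$$b^{(i-1)}=\Pi\mathcal H\{b^{(i)}+\mu\hat G_h(b^{(i)})\},\qquad i=J,\dots,1,$$
using block $i$ of the first third. Set $\hat b=b^{(0)}$. If $\nu=1$, stop and set $\hat\theta_1^S=\hat b_1$.

This is iterative hard thresholding (Jain et al., 2014). Gradient methods for smoothed classification error were analyzed by Diakonikolas et al. (2020).

**Step 2: decorrelating direction.** Let $\hat\Sigma_i=-\hat G_h^{(1)}(\hat b)$, computed on block $i$ of the second third. Let $\mathcal S_\lambda$ denote entrywise soft thresholding. Starting from $v^{(0)}=e_1$, compute for $i=1,\dots,J$
$$v^{(i)}=\mathcal S_{\lambda_i}\{(I-\mu\hat\Sigma_i)v^{(i-1)}\},\qquad \lambda_i=C_3\|v^{(i-1)}\|\Big(\frac{i+\log p}{n_ih^3}\Big)^{1/2}.$$
Set $\hat v=\mu\sum_{i=0}^{J-1}v^{(i)}$.

This is a Neumann series for a column of the inverse Hessian, with each term thresholded. It need not estimate that column consistently. It only has to act like that column on sparse vectors, which is why we need no sparsity assumption on the inverse Hessian.

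**Step 3: correction.** Using the last third and the bandwidth $h_*=r_S^{1/\nu}$, set
$$\hat\theta_1^S=\hat b_1+\hat v^\top\hat G_{h_*}(\hat b).$$

### 2.4 Higher-order correction via sample splitting

Without sparsity, further corrections improve the rate. Compute $\hat b$ by Step 1 with $s=\kappa=p$. If $\nu=1$, set $\hat\theta_1^D=\hat b_1$.

If $\nu>1$, let $\Omega$ be the inverse of $-\hat G_h^{(1)}(\hat b)$ computed on the second third, with $\Omega=0$ if that matrix is singular. Define
$$B_j=\mathbf 1\{j=1\}I+\frac{\rho^{j-1}}{j!}\Omega G^{(j)}(\hat b),\qquad \Phi(y)=\sum_{j=0}^{\ell}B_j[y,\dots,y].$$
The vector $(\theta-\hat b)/\rho$ is nearly a fixed point of $\Phi$. Let $y^\circ$ be the result of applying $\Phi$ to zero $\lceil\nu\rceil$ times.

By multilinearity, $y^\circ$ is a sum over rooted trees. In each tree, a vertex with $j$ children applies $B_j$ to their outputs, and a leaf outputs $B_0$. The number of trees and their sizes depend only on $\nu$.

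Put $h_k=2^{-k}h$, and let $L\ge0$ be the largest integer with $h_L\ge r_D^{1/\nu}$. Let $\hat B_{j,k}$ be $B_j$ with $G^{(j)}$ replaced by $\hat G^{(j)}_{h_k}$, and define
$$\hat D_{j,0}=\hat B_{j,0},\qquad \hat D_{j,k}=\hat B_{j,k}-\hat B_{j,k-1}\quad(1\le k\le L).$$

For each tree, divide the last third of the sample into equal blocks, one per vertex. Assign an integer level $k\ge0$ to each vertex, and evaluate the tree with $\hat D_{j,k}$, computed on that vertex's block, in place of $B_j$. Let $\hat y$ be the sum over all trees and all assignments whose levels total at most $L$. Set
$$\hat\theta_1^D=\hat b_1+\rho\hat y_1.$$
The idea of truncating products of fine resolutions comes from the theory of higher-order influence functions (Robins et al., 2017).

## 3 Theoretical properties

Fix $\nu\ge1$ and $M\ge2$.

**Assumption 1.** We have $|Y|\le1$, $|\hat Q|\le M$, $1/M\le\hat\pi\le1$ and $f\le M$. For every unit vector $u$, $E\exp\{(u^\top Z)^2/M^2\}\le2$.

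**Assumption 2.** For every $z$, the function $g(\cdot,z)$ has $C^\nu$ norm at most $M$. That is, its derivatives of orders $0,\dots,\ell$ are bounded by $M$, and the last of these is $(\nu-\ell)$-Hölder with constant $M$.

**Assumption 3.** There is $\theta\in\mathbb B$ with at most $s$ nonzero entries such that $G(\theta)=0$ and
$$(\theta-b)^\top G(b)\ge M^{-1}\|\theta-b\|^2\qquad\text{for all }b\in\mathbb B.$$

Assumption 2 requires no smoothness in $z$. Assumption 3 makes the value increase along every segment leading to $\theta$, so $\theta$ is its unique maximizer. It does not require $V$ to be concave or the unrestricted optimal rule to be linear. The next lemma, proved in Appendix A, gives sufficient conditions.

**Lemma 3.1.** *Let Assumptions 1 and 2 hold. Suppose that, for a constant $c_0>0$ and a positive continuous function $f_0$,*
$$EZZ^\top\succeq c_0I,\qquad f(t\mid z)\ge f_0(t).\tag{2}$$
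*Suppose also that an $s$-sparse $\theta\in\mathbb B$ satisfies*
$$\tau(x)\operatorname{sgn}(x_0+\theta^\top z)\ge c_0\min(1,|x_0+\theta^\top z|).\tag{3}$$
*Then Assumption 3 holds after $M$ is enlarged to a constant depending only on $(M,c_0,f_0)$.*

The upper bounds are proved in Appendices B and C.

**Theorem 3.1.** *Fix $\alpha\in(0,1)$. There are tuning constants and a constant $C$, depending only on $(\nu,M,\alpha)$, for which the following hold under Assumptions 1–3.*

*(a) For any $1\le s\le p$, if $\varepsilon\le Mr_S$, then $P(|\hat\theta_1^S-\theta_1|>Cr_S)\le\alpha$.*

*(b) If $\varepsilon\le Mr_D$, then $P(|\hat\theta_1^D-\theta_1|>Cr_D)\le\alpha$.*

*Given the weights $\Gamma$, both estimators use a number of arithmetic operations and kernel evaluations that is polynomial in $(n,p)$.*

For the lower bounds, let $\mathcal P(s,p)$ be the set of laws satisfying Assumptions 1–3 with $\pi=\hat\pi=1/2$ and $\hat Q=0$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ at every law in $\mathcal P(s,p)$ with $\theta_1=0$.

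We use a single covariate distribution. For $|m|\le1$, let $P_m$ be the following law:

- $X_0,Z_2,\dots,Z_p$ are standard normal, $Z_1$ and $A$ are fair signs, and all are independent;
- $Y\in\{-1,1\}$ has conditional mean $A\,m(X)$.

Put $F=\frac12\tanh$. The next theorem is proved in Appendix D.

**Theorem 3.2.** *Fix $\gamma\in(0,1/2)$ and $\eta>0$. Let $n\ge3$, $p\ge2$ and $M\ge M_0(\nu)$, where $M_0(\nu)$ is a sufficiently large constant. There is $c>0$, depending only on $(\nu,\gamma,\eta)$, for which every level-$\alpha$ test satisfies the following.*

*(a) If $1\le s\le p^\gamma$ and $s\log(ep)\le n$, then for some $\delta\in[cr_S,1]$ the test has power at most $\alpha+\eta$ at $P_m$ with $m(x)=F(x_0+\delta z_1)$. This law belongs to $\mathcal P(s,p)$ and has $\theta=\delta e_1$.*

*(b) If $s=p\le n$, then the test has power at most $\alpha+\eta$ at some $P_m\in\mathcal P(p,p)$ with*
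$$\theta_1\ge c\,\underline r_D,\qquad \underline r_D=r_0\vee\{(p/n)^{\nu^2/(2\nu+1)}(\log n)^{-\nu/2}\}.$$

*Both statements remain true if the level is required only at laws $P_m$ in the class whose unrestricted optimal rule is linear.*

For fixed $\alpha<1/2$, define the minimax separation $\delta^*(s,p)$ as the infimum of those $\delta$ for which some level-$\alpha$ test has power at least $1-\alpha$ at every law in $\mathcal P(s,p)$ with $|\theta_1|\ge\delta$.

**Corollary 3.1.** *Under the conditions of Theorem 3.2(a), $\delta^*(s,p)\asymp r_S$. Under those of Theorem 3.2(b), $\underline r_D\lesssim\delta^*(p,p)\lesssim r_D$.*

*Proof.* For the upper bounds, reject when $|\hat\theta_1|>Cr$, using the corresponding estimator and rate $r$ from Theorem 3.1. This test has level $\alpha$, and it has power at least $1-\alpha$ when $|\theta_1|>2Cr$. For the lower bounds, take $\eta<1-2\alpha$ in Theorem 3.2. ∎

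Comparing these rates with $r_0$ gives the thresholds stated in the introduction. Without sparsity, $r_0$ is attainable when $p=O(n^{1-1/\nu})$ and unattainable when $p\gg n^{1-1/\nu}(\log n)^{1+1/(2\nu)}$. For $\nu=2$, the rate $n^{-2/5}$ persists up to $s\log p\asymp n^{1/3}$ for sparse rules and up to about $p\asymp n^{1/2}$ without sparsity.

**Remark 2.** The two dimension-dependent terms have different sources. For a sparse rule, the coefficient vector has error $\rho$ and the Hessian has error $\rho/h$ on sparse vectors. Their product $\rho^2/h$ cannot be removed. The lower bound resembles that of Cai and Guo (2017), where an unknown covariance matrix conceals the coefficient. Here the covariate law is known, and the unknown magnitude of the treatment effect conceals it.

Without sparsity, this product can be estimated. The decision boundary is still located only to within $\rho$, so features of $\tau$ much narrower than $\rho$ are hidden. Such features can shift a coefficient by about $\rho^\nu$. A similar power of the estimation error arises for smooth functionals of a Gaussian mean (Koltchinskii and Zhilova, 2021).

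**Remark 3.** Theorem 3.2 covers every test, including permutation tests. It also covers confidence intervals. An interval with coverage $1-\alpha$ on $\mathcal P(s,p)$ contains both $0$ and $\theta_1$ with probability at least $1-2\alpha-\eta$ at the law given by the theorem. In part (a) that law is a smooth single-index model with a one-sparse $\theta$, so the interval has length at least of order $r_S$, with that probability, even there.

**Remark 4.** Given a binary response $\tilde Y\in\{-1,1\}$, draw an independent fair sign $A$ and set $Y=A\tilde Y$. Then $\tau=2E(\tilde Y\mid X)$, and $\theta$ is Manski's maximum score parameter. Every law $P_m$ arises in this way, so Corollary 3.1 also holds for the binary choice model.

Up to the sparsity threshold, undersmoothing gives p-values from the normal distribution. The proof is in Appendix B.

**Corollary 3.2.** *Let $\nu>1$ and $n,p\to\infty$, with $s\log p=O(n^{(\nu-1)/(2\nu-1)})$. Suppose that Assumptions 1–3 and (2) hold with fixed constants, that $\varepsilon\le Mr_S$, and that $\operatorname{Var}(Y\mid X,A)\ge c_0$. In Step 3, use a bandwidth with $nh_*\to\infty$ and $nh_*^{2\nu+1}\to0$. Let $\hat\sigma$ be the sample standard error of the average $\hat v^\top\hat G_{h_*}(\hat b)$. Then $(\hat\theta_1^S-\theta_1)/\hat\sigma$ converges in distribution to $N(0,1)$.*

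## 4 Discussion

Direct methods avoid modeling the treatment effect, and our results give the cost of this choice for inference on one covariate. With Lipschitz smoothness, the cost grows as soon as the dimension does. Greater smoothness permits more covariates at no cost in rate. As $\nu\to\infty$, the exponents for sparse rules approach those of linear regression with an unknown design. Observational data attain the same upper bounds as a trial whenever the product error is no larger than the rate.

Three questions remain open:

- We have not determined the rate for $\sqrt p\lesssim s\ll p$, although both upper bounds apply there.
- Without sparsity, the upper and lower bounds differ by up to $(\log n)^{\nu/2}$.
- Our tuning uses $\nu$, $M$ and $s$. The estimators were designed to attain the rates, and we have not studied data-driven tuning or small-sample performance.

## Appendix A. Preliminary results

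In Appendices A–C, constants depend only on $(\nu,M,\alpha)$, and also on $(c_0,f_0)$ where (2) is assumed. If $\kappa>c_*n$, Theorem 3.1 follows from $|\theta_1|\le1$. We may therefore take $\rho$ to be smaller than any required constant, and likewise $\rho/h=h^{\nu-1}$ when $\nu>1$. The target rate is at most $\rho$, so $\varepsilon\le M\rho$.

**Proof of Lemma 3.1.** The continuous function $g(\cdot,z)$ changes sign at $-\theta^\top z$, so $G(\theta)=0$. By the Paley–Zygmund and Chebyshev inequalities, there are $c_1,t_0>0$ such that
$$P(|u^\top Z|\ge c_1,\ |b^\top Z|\le t_0)\ge c_1\qquad(\|u\|=1,\ b\in\mathbb B).\tag{4}$$
Put $S=(\theta-b)^\top Z$. By (2) and (3),
$$(\theta-b)^\top G(b)\ge c_0E\{f_0(-b^\top Z)\min(|S|,S^2)\}.$$
By (4) and $\|\theta-b\|\le2$, the right side is at least $c\|\theta-b\|^2$. ∎

**Lemma A.1.** *Let Assumptions 1 and 2 hold. Fix $b$, a bandwidth $t\in(0,1]$ and $0\le j\le\ell$.*

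*(i) $G$ is $C$-Lipschitz, $\|G^{(j)}(b)\|\le C$, and*
$$\Big\|G(b+x)-\sum_{i=0}^\ell G^{(i)}(b)[x,\dots,x]/i!\Big\|\le C\|x\|^\nu.$$
*If $\nu>1$, then $G^{(1)}$ is Hölder of order $\min(1,\nu-1)$ with constant $C$.*

*(ii) $\|E\hat G_t^{(j)}(b)-G^{(j)}(b)\|\le C(t^\nu+\varepsilon)t^{-j}$.*

*(iii) For fixed unit vectors $u_0,\dots,u_j$, the variance of $u_0^\top\hat G_t^{(j)}(b)[u_1,\dots,u_j]$ is at most $C/(Nt^{2j+1})$. If $j\le1$ and $0<x\le Nt$, this variable is within $C\{x/(Nt^{2j+1})\}^{1/2}$ of its mean with probability at least $1-2e^{-x}$.*

*Proof.* Writing $g^{(j)}$ for derivatives in the first argument, we have
$$u_0^\top G^{(j)}(b)[u_1,\dots,u_j]=(-1)^jE\Big\{g^{(j)}(-b^\top Z,Z)\prod_{i=0}^ju_i^\top Z\Big\}.$$
Part (i) follows from Taylor's theorem for $g$, Hölder's inequality and the sub-Gaussian moment bounds.

For (ii), first replace $\Gamma$ by $\tau(X)$ and condition on $Z$. After $j$ integrations by parts, the mean has the form above with $g^{(j)}(-b^\top Z,Z)$ replaced by $\int g^{(j)}(tw-b^\top Z,Z)K(w)\,dw$. By the moment conditions on $K$, these two quantities differ by at most $Ct^{\nu-j}$. By (1) and $f\le M$, the replacement of $\Gamma$ costs at most $Ct^{-j}E\{\bar e(Z)\prod_i|u_i^\top Z|\}\le C\varepsilon t^{-j}$.

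For (iii), given $Z$, a summand $\zeta$ is nonzero with probability at most $2Mt$. Hence
$$E|\zeta|^k\le C^kt^{1-(j+1)k}E\prod_{i=0}^j|u_i^\top Z|^k.\tag{5}$$
The case $k=2$ gives the variance bound. For $j\le1$ the last expectation is at most $C^kk!$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) then bounds the deviation by $C\{x/(Nt^{2j+1})\}^{1/2}+Cx/(Nt^{j+1})$, and the first term dominates when $x\le Nt$. ∎

**Lemma A.2.** *In either case of Theorem 3.1, $\|\hat b-\theta\|\le C\rho$ with probability at least $1-\alpha e^{-\kappa}/3$. On this event, if $\nu>1$, the symmetric matrix $\Sigma=-G^{(1)}(\hat b)$ satisfies $I/(2M)\preceq\Sigma\preceq CI$.*

*Proof.* Let $\|y\|_*$ be the largest Euclidean norm of a subvector of $y$ with at most $s+s'$ entries. We first show that
$$\|\mathcal Hy-\theta\|\le\big[1+\{s/(s'-s)\}^{1/2}\big]\|y-\theta\|_*.\tag{6}$$
This is immediate if $s'\ge p$. Otherwise let $T$ be the retained set and $S$ the support of $\theta$. Then
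$$\|\mathcal Hy-\theta\|\le\|(y-\theta)_{S\cup T}\|+\|y_{S\setminus T}\|.$$
The set $T\setminus S$ has at least $s'-s$ elements. On this set $y=y-\theta$, and each entry is at least as large in magnitude as every entry on $S\setminus T$. This proves (6).

By Assumption 3 and Lemma A.1(i), for $b\in\mathbb B$,
$$\|b+\mu G(b)-\theta\|^2\le(1-2\mu/M+C\mu^2)\|b-\theta\|^2.$$
The projection $\Pi$ preserves sparsity and does not increase the distance to $\theta$. Choosing $\mu$ small and then $C_2$ large, we obtain $q<1$ such that
$$\|b^{(i-1)}-\theta\|\le q\|b^{(i)}-\theta\|+C\|\hat G_h(b^{(i)})-G(b^{(i)})\|_*.$$

The iterate $b^{(i)}$ is independent of block $i$. Taking a $1/2$-net on each support shows that $\|\cdot\|_*$ is at most twice a maximum over $e^{C\kappa}$ unit vectors. Apply Lemma A.1(iii) with $x=C(\kappa+i)$ and a large constant. The condition $x\le n_ih$ holds because $nh=\kappa/\rho^2$ and $J^3\rho^2$ is small.

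Together with Lemma A.1(ii), this bounds the last norm in the display by $Ci^{3/2}\rho$, except with probability $2^{-i}\alpha e^{-\kappa}/3$. For large $C_1$ we have $q^J\le\rho$, and therefore
$$\|\hat b-\theta\|\le q^J+C\rho\sum_{i\ge1}q^{i-1}i^{3/2}\le C\rho.$$

Letting $b\to\theta$ in Assumption 3 gives $-u^\top G^{(1)}(\theta)u\ge\|u\|^2/M$ for $u$ in an open half-space. Symmetry and continuity extend this to all $u$. The Hölder continuity of $G^{(1)}$ gives the claim about $\Sigma$. ∎

When $\nu=1$, the target rate equals $\rho$, so Lemma A.2 proves Theorem 3.1. In Appendices B and C we take $\nu>1$ and condition on the first third of the sample, on the event of Lemma A.2.

## Appendix B. Proofs of Theorem 3.1(a) and Corollary 3.2

Let $\bar\Sigma=E\hat\Sigma_i$, which does not depend on $i$. Lemma A.1(ii) gives $\|\bar\Sigma-\Sigma\|\le C\rho/h$. Hence $T=I-\mu\bar\Sigma$ satisfies $\|T\|\le q$ for a constant $q<1$. We take $C_1$ large enough that $q^J\le\rho$.

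Apply Lemma A.1(iii) to each coordinate with $x=C(i+\log p)$, conditionally on the earlier blocks. For large $C_3$, with probability at least $1-\alpha/(3p)$,
$$\|\mu(\hat\Sigma_i-\bar\Sigma)v^{(i-1)}\|_\infty\le\lambda_i\qquad(1\le i\le J).$$
For scalars with $|\xi|\le\lambda$, we have $|\mathcal S_\lambda(y+\xi)|\le|y|$ and $|\mathcal S_\lambda(y+\xi)-y|\le2\lambda$. On the event above, therefore,
$$\|v^{(i)}\|\le\|Tv^{(i-1)}\|\le q^i,\qquad \|v^{(i)}-Tv^{(i-1)}\|_\infty\le2\lambda_i.$$
It follows that $\|\hat v\|\le C$ and
$$\sqrt s\sum_i\lambda_i\le C\{\kappa/(nh^3)\}^{1/2}\sum_iq^{i-1}i^{3/2}\le C\rho/h.$$

Telescoping gives
$$e_1-\bar\Sigma\hat v=v^{(J)}+\sum_{i=1}^J\{Tv^{(i-1)}-v^{(i)}\}.$$
Thus every vector $x$ with at most $s+s'$ nonzero entries satisfies
$$|(e_1-\bar\Sigma\hat v)^\top x|\le C(\rho/h)\|x\|.\tag{7}$$

Take $x=\theta-\hat b$. Since $G(\theta)=0$, Lemma A.1(i) gives
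$$\|G(\hat b)-\bar\Sigma x\|\le C\rho^{\min(\nu,2)}+C\rho^2/h\le C\rho^2/h.$$
The last step uses $\rho^2/h=\rho^{2-1/\nu}$ and $\nu+1/\nu\ge2$. Combining this with (7) and Lemma A.1(ii), we obtain, for any $h_*\le1$,
$$\hat\theta_1^S-\theta_1=\hat v^\top\{\hat G_{h_*}(\hat b)-E\hat G_{h_*}(\hat b)\}+O(\rho^2/h+h_*^\nu+\varepsilon).\tag{8}$$
For $h_*=r_S^{1/\nu}$, the remainder is $O(r_S)$. The first term has conditional variance at most $C/(nh_*)\le Cr_0^2$. Chebyshev's inequality completes the proof of the bound. The computation consists of $O(\log n)$ passes over the data and thresholding operations. ∎

**Proof of Corollary 3.2.** The events used above have probability tending to one because $p\to\infty$. Taking $x=e_1$ in (7) shows that $\|\hat v\|\ge c$.

Since $\Gamma$ equals $AY/\hat\pi(A;X)$ plus a function of $(X,A)$, we have $\operatorname{Var}(\Gamma\mid X)\ge c_0$. By (2) and (4), each summand in (8) then has conditional variance at least $c/h_*$. By (5), its fourth moment is at most $C/h_*^3$.

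As $nh_*\to\infty$, Lyapunov's theorem gives asymptotic normality, and Chebyshev's inequality shows that the sample variance is ratio-consistent. The remainder in (8) is $O(r_0)=o\{(nh_*)^{-1/2}\}$. ∎

## Appendix C. Proof of Theorem 3.1(b)

**Approximating the fixed point.** Apply Lemma A.1 on a $1/4$-net of the unit sphere, with $x=Cp$. With probability at least $1-\alpha/3$, the matrix inverted in Section 2.4 is within $C\rho/h$ of $\Sigma$. We condition on the second third of the sample, on this event. Then
$$\|\Omega\|\le C,\qquad\|B_0\|\le C,\qquad\|B_j\|\le C\rho/h\quad(j\ge1).$$

The vector $y^*=(\theta-\hat b)/\rho$ is bounded, and Lemma A.1(i) gives $\|\Phi(y^*)-y^*\|\le C\rho^{\nu-1}$. The first $\lceil\nu\rceil$ iterates of $\Phi$ from zero lie in a ball of constant radius, on which $\Phi$ is $C\rho/h$-Lipschitz. Since $(\rho/h)^\nu=\rho^{\nu-1}$,
$$\|y^\circ-y^*\|\le C(\rho/h)^{\lceil\nu\rceil}+C\rho^{\nu-1}\le C\rho^{\nu-1}.\tag{9}$$

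**Bounds at one vertex.** Put $D_{j,k}=E\hat D_{j,k}$ for $k\le L$, and $D_{j,L+1}=B_j-E\hat B_{j,L}$. Thus $B_j=\sum_{k=0}^{L+1}D_{j,k}$. Let $\omega_{0,k}=1$, and let $\omega_{j,k}=2^{k-L}$ for $j\ge1$.

For $k\le L$ we have $\varepsilon\le Mh_k^\nu$. We also have $\rho/h_k\le2^{k-L}$, because $h_L\ge\rho$. Lemma A.1(ii) gives $\|E\hat B_{j,k}-B_j\|\le C2^{-k\nu}(\rho/h_k)^j$. Together with the bounds on $B_j$, this yields
$$\|D_{j,k}\|\le C2^{-k\nu}\omega_{j,k}\qquad(0\le k\le L+1).\tag{10}$$
Since $p/(n\rho^2)=h$, Lemma A.1(iii) gives, for unit vectors and $k\le L$,
$$p\operatorname{Var}\big(u_0^\top\hat D_{j,k}[u_1,\dots,u_j]\big)\le\frac{Cp\rho^{2j-2}}{nh_k^{2j+1}}\le C2^k\omega_{j,k}^2.\tag{11}$$

**Propagation through a tree.** For a random vector $\xi\in\mathbb R^p$, define
$$\mathcal N(\xi)=\|E\xi\|+(p\|\operatorname{Cov}\xi\|)^{1/2}.$$
Then $E\|\xi\|^2\le\mathcal N(\xi)^2$. Suppose that $\hat D_{j,k},\xi_1,\dots,\xi_j$ are independent, and put $\xi=\hat D_{j,k}[\xi_1,\dots,\xi_j]$. Its mean is $D_{j,k}[E\xi_1,\dots,E\xi_j]$.

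Fix a unit vector $u$. By (11), the expected conditional variance of $u^\top\xi$ given the $\xi_i$ is at most $Cp^{-1}2^k\omega_{j,k}^2\prod_i\mathcal N(\xi_i)^2$. By the Efron–Stein inequality, the variance of its conditional mean is at most
$$\|D_{j,k}\|^2\sum_{i=1}^j\|\operatorname{Cov}\xi_i\|\prod_{i'\ne i}E\|\xi_{i'}\|^2\le\frac jp\|D_{j,k}\|^2\prod_i\mathcal N(\xi_i)^2.$$
Hence
$$\mathcal N(\xi)\le C2^{k/2}\omega_{j,k}\prod_{i=1}^j\mathcal N(\xi_i).\tag{12}$$

**Summing over levels.** Consider a tree with $m\ge2$ vertices. Its root has at least one child. Take an assignment with total level $t$ and root level $k$.

By (10) and $\omega_{j,k}\le2$, the corresponding population term has norm at most $C2^{-t\nu}2^{k-L}$. If $t\le L$, its estimate is unbiased because the vertices use disjoint blocks. By (12), that estimate has $\mathcal N\le C2^{t/2}2^{k-L}$.

There are at most $(t-k+1)^m$ such assignments, and
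$$\sum_{k=0}^{\min(t,L+1)}(t-k+1)^m2^{k-L}\le C\{1+(t-L)_+\}^m.$$
The omitted terms therefore contribute a bias of at most
$$C\sum_{t>L}(1+t-L)^m2^{-t\nu}\le C2^{-L\nu}.$$
By Minkowski's inequality, the first coordinate of the sum of the retained terms has standard deviation at most
$$Cp^{-1/2}\sum_{t\le L}2^{t/2}\le C(2^L/p)^{1/2}.$$
For the tree with one vertex, the same bounds follow directly from (10) and (11).

Summing over trees and using (9), we obtain
$$\{E(\hat\theta_1^D-\theta_1)^2\}^{1/2}\le C\rho\{\rho^{\nu-1}+2^{-L\nu}+(2^L/p)^{1/2}\}=C\{\rho^\nu+h_L^\nu+(nh_L)^{-1/2}\}\le Cr_D.$$
Chebyshev's inequality gives the probability bound. Beyond Step 1, the computation requires one matrix inversion and $O(\log^Cn)$ tree evaluations, each costing $O(np+p^2)$ operations. ∎

## Appendix D. Proof of Theorem 3.2

In each case we construct null and alternative mixtures whose $n$-sample laws are within total variation distance $\eta$. The average power under the alternative mixture is then at most $\alpha+\eta$. In this appendix, $C$ and $c'$ depend only on $\nu$, and $c$ is a small constant chosen last.

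### D.1 Common ingredients

Call $m$ *admissible for* $\theta$ if $|m|\le1$, each $m(\cdot,z)$ has $C^\nu$ norm at most $C$, and
$$m(x)\operatorname{sgn}(x_0+\theta^\top z)\ge c'\min(1,|x_0+\theta^\top z|).$$
The unrestricted optimal rule under $P_m$ is then $d_\theta$. If $\theta\in\mathbb B$ is $s$-sparse, Lemma 3.1 shows that $P_m\in\mathcal P(s,p)$ for $M\ge M_0(\nu)$.

For $|m_*|\le1/2$, summing over $Y$ gives
$$\int\frac{dP_m}{dP_{m_*}}\,dP_{m'}=1+E\frac{(m-m_*)(m'-m_*)}{1-m_*^2}.\tag{13}$$

We use the following interpolation fact. Let $h\le1$, and suppose that a function has $j$th derivative bounded by $Ch^{\nu-j}$ for $j=\ell,\ell+1$. Then its $\ell$th derivative has a bounded $(\nu-\ell)$-Hölder constant. To see this, treat separately increments shorter and longer than $h$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $h\le1$, $R\ge1$ and $|y|\le ch^\nu R$, define
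$$\chi(w)=\psi\{w/(hR)\},\qquad T_y(w)=w+y\chi(w).$$
For $1\le j\le\ell+1$, the $j$th derivative of $y\chi$ is bounded by $Cch^{\nu-j}$. For small $c$, it follows that
$$\tfrac12\le T_y'\le\tfrac32,\qquad T_y(-y)=0,\qquad\|F\circ T_y\|_{C^\nu}\le C.\tag{14}$$
The last bound uses the chain rule and, when $\nu>1$, the interpolation fact. We also have
$$F\{T_y(w)\}\operatorname{sgn}(w+y)\ge c'\min(1,|w+y|),\qquad |F\{T_y(w)\}-F(w)|\le|y|\,I(|w|\le2hR).\tag{15}$$

### D.2 The term $r_0$

This step is the usual two-point argument (compare Horowitz, 1993). Take $h=n^{-1/(2\nu+1)}$, $\delta=ch^\nu$, $R=1$ and $w=x_0+\delta z_1$.

The function $m_*=F(w)$ is admissible for $\delta e_1$. By (14) and (15), $m=F\{T_{-\delta z_1}(w)\}$ is admissible for $0$, and $E(m-m_*)^2\le C\delta^2h$. By (13), the chi-squared divergence between the $n$-sample laws is at most $e^{Cc^2}-1$. This proves both parts of the theorem when $r_0$ is the larger term.

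### D.3 The sparse term

Put
$$h=\{s\log(ep)/n\}^{1/(2\nu+1)},\qquad\beta=ch^\nu,\qquad\delta=\beta^2/h.$$
Then $\beta^2\le\delta\le c\beta$, and $\delta=c^2h^{2\nu-1}$ has the required order. The alternative is $m_*=F(w)$ with $w=x_0+\delta z_1$.

Let $S$ be a uniformly chosen $s$-subset of $\{2,\dots,p\}$, and set $u=s^{-1/2}\mathbf 1_S$. Define
$$U=u^\top z,\qquad R=1+|U|,\qquad y=\beta U-\delta z_1.$$
Then $|y|\le\beta R$ and $w+y=x_0+\beta U$. Thus $F\{T_y(w)\}$ is admissible for $\beta u$, whose first coordinate is zero. We now adjust its magnitude, keeping its sign, so that its average over $U$ is exactly $m_*$.

Let $E_U$ integrate over a standard normal $U$ with $(w,z_1)$ fixed. Let $\zeta(U)$ be the multiple of $U\,I(|U|\le1)$ for which $E\{U\zeta(U)\}=1$. Define
$$H(w,z_1)=E_UF\{T_y(w)\}-F(w),\qquad \Xi=\beta^{-1}H(w,z_1)\,\zeta(U)\,(w+y),$$
and set $m_u=F\{T_y(w)\}-\Xi$. Since $E_U\{\zeta(U)(w+y)\}=\beta$,
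$$E_Um_u=m_*.\tag{16}$$

**Admissibility.** The cutoff $\chi$ is even in $U$, so $E_U(U\chi)=0$. Taylor's formula in $y$ gives
$$H=-\delta z_1F'(w)E_U\chi+E_U\Big\{y^2\chi^2\int_0^1(1-t)F''(w+ty\chi)\,dt\Big\}.$$
Each derivative in $w$ costs at most a factor $C/h$. Hence, for $0\le j\le\ell+1$,
$$|\partial_w^jH|\le Ch^{-j}E_U\{(\delta+\beta^2R^2)I(|w|\le2hR)\}\le C\delta h^{-j}(1+|w|/h)^{-2}.$$
Where $\zeta(U)\ne0$, we have $|w+y|\le|w|+2h$. Since $\delta h/\beta=\beta$, it follows that
$$|\partial_w^j\Xi|\le C\beta h^{-j}(1+|w|/h)^{-1}\qquad(0\le j\le\ell+1).\tag{17}$$
Thus $\Xi$ has bounded $C^\nu$ norm and $|\Xi|\le Cc$. Moreover, $|\Xi|\le C(\delta/\beta)|w+y|\le Cc|w+y|$. By (14) and (15), $m_u$ is admissible for $\beta u$ when $c$ is small.

**Distance between the experiments.** Put $\Delta_u=m_u-m_*$. By (15) and (17), $E\Delta_u^2\le C\beta^2h$.

Given $(X_0,Z_1)$, the variables $\Delta_u$ and $\Delta_{u'}$ are the same function of two standard normals with correlation $u^\top u'=|S\cap S'|/s$. By (16), this function has mean zero. If $a_k$ are its coefficients in the orthonormal Hermite basis, then
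$$E(\Delta_u\Delta_{u'}\mid X_0,Z_1)=\sum_{k\ge1}a_k^2(u^\top u')^k\le(u^\top u')\,E(\Delta_u^2\mid X_0,Z_1).$$

Let $\mathcal X$ be the chi-squared divergence of the null mixture from $P_{m_*}^{\otimes n}$, and put $t=Cn\beta^2h/s=Cc^2\log(ep)$. By (13),
$$1+\mathcal X\le Ee^{t|S\cap S'|}\le\exp\Big\{\frac{s^2}{p-1}(e^t-1)\Big\}.$$
The second inequality bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963, Theorem 4).

The last exponent is at most $2p^{2\gamma-1}te^t$. Once $Cc^2\le1/2-\gamma$, this is at most $c^2$ times a constant depending only on $(\nu,\gamma)$. Taking $c$ small proves part (a). ∎

### D.4 The term without sparsity

If $p<80\log n$, then $\underline r_D\le Cr_0$ and Section D.2 suffices. Assume therefore that $p\ge80\log n$, and put
$$h=(p/n)^{1/(2\nu+1)},\qquad\beta=ch^\nu,\qquad \tilde h=\beta/(8\log n)^{1/2},\qquad\delta=c\tilde h^\nu.$$
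Then $\delta\le\tilde h\le\beta\le h$, and $\delta$ has the order of the second term in $\underline r_D$.

Let $u$ be uniform on the unit sphere of coordinates $2,\dots,p$. Set $U=u^\top z$, $R=1+|U|$ and $v=x_0+\delta z_1+\beta U$. The function
$$\Psi(t)=\int_1^2\cos(\omega t)\,d\omega$$
is square integrable, has bounded derivatives of every order, and satisfies $|\Psi|\le\Psi(0)=1$. Define
$$m_u^0=F\{T_{\beta U}(x_0)\},\qquad\Delta_u=z_1F(\delta)\Psi(v/\tilde h),\qquad m_u^1=m_u^0+\Delta_u.$$

**Admissibility.** By (14) and (15), $m_u^0$ is admissible for $\beta u$. For $m_u^1$, write
$$m_u^1=\big[F\{T_{\beta U}(x_0)\}-F(-\delta z_1)\big]+z_1F(\delta)\{\Psi(v/\tilde h)-1\}.$$
At $v=0$ we have $|x_0|\le hR$, so $T_{\beta U}(x_0)=-\delta z_1$. By (14), the first bracket therefore has the sign of $v$ and magnitude at least $c'\min(1,|v|)$.

The second term has magnitude at most $C(\delta/\tilde h)\min(1,|v|)$, and $\delta/\tilde h\le c$. The interpolation fact, applied with $\tilde h$, bounds the $C^\nu$ norm of $\Delta_u$. Thus $m_u^1$ is admissible for $\delta e_1+\beta u$ when $c$ is small.

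Put $m_*=F(x_0)$. By (15) and $E\Delta_u^2\le C\delta^2\tilde h$,
$$E(m_u^k-m_*)^2\le C\beta^2h=Cc^2p/n\qquad(k=0,1).\tag{18}$$

**Replacing one observation at a time.** Let $\mathbb H_i$ be the law obtained by drawing $u$, then drawing the first $i$ observations from $P_{m_u^1}$ and the rest from $P_{m_u^0}$. Thus $\mathbb H_0$ is the null mixture and $\mathbb H_n$ is the alternative mixture.

The data $\mathcal O$ other than observation $i$ have the same law under $\mathbb H_{i-1}$ and $\mathbb H_i$, and they give the same posterior $\Pi_{\mathcal O}$ for $u$. Let $u'$ be drawn from $\Pi_{\mathcal O}$, independently of $u$ given $\mathcal O$. Since $(X_i,A_i)$ is independent of $(u,\mathcal O)$,
$$\operatorname{TV}(\mathbb H_{i-1},\mathbb H_i)=\tfrac12E\Big|\int\Delta_u(X_i)\,\Pi_{\mathcal O}(du)\Big|\le\tfrac12\big[E\{\Delta_u(X_i)\Delta_{u'}(X_i)\}\big]^{1/2}.\tag{19}$$

We next show that $\mathcal E=\{|u^\top u'|>1/2\}$ is unlikely. Consider the reference law in which $\mathcal O$ is drawn from $P_{m_*}^{\otimes(n-1)}$ independently of $u$, and $u'$ is still drawn from the kernel $\Pi_{\mathcal O}$. Under this law $u$ and $u'$ are independent. The spherical cap inequality (Ball, 1997, Lemma 2.2) therefore bounds the probability of $\mathcal E$ by $2e^{-(p-1)/8}$.

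By (13) and (18), the likelihood ratio of the actual law of $(u,\mathcal O,u')$ to the reference law has second moment at most $e^{Cc^2p}$. For small $c$, the Cauchy–Schwarz inequality gives
$$P(\mathcal E)\le\{2e^{Cc^2p-(p-1)/8}\}^{1/2}\le2e^{-p/20}\le2n^{-4}.$$

Outside $\mathcal E$, we have $\|\omega u\pm\omega'u'\|^2\ge1$ for all $\omega,\omega'\in[1,2]$. Expand the product of cosines in $\Delta_u\Delta_{u'}$ and integrate over the Gaussian coordinates $Z_2,\dots,Z_p$. For such $u$ and $u'$, this gives
$$|E_X\{\Delta_u(X)\Delta_{u'}(X)\}|\le\delta^2\exp\{-\beta^2/(2\tilde h^2)\}=\delta^2n^{-4}.$$
On $\mathcal E$, the same quantity is at most $\delta^2$. Hence (19) is at most $\delta n^{-2}$.

Summing over $i$ gives $\operatorname{TV}(\mathbb H_0,\mathbb H_n)\le\delta/n\le c$. Taking $c\le\eta$ proves part (b). ∎

## References

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press.

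Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 45.

Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. *Conference on Learning Theory*.

Feng, H., Duan, J., Ning, Y. and Zhao, J. (2024). Test of significance for high-dimensional thresholds with application to individualized minimal clinically important difference. *Journal of the American Statistical Association*, 119.

Feng, H., Ning, Y. and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. *Annals of Statistics*, 50.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

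Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica*, 60.

Horowitz, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory*, 9.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems*, 27.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57.

Liang, M., Choi, Y.-G., Ning, Y., Smith, M. A. and Zhao, Y.-Q. (2022). Estimation and inference on high-dimensional individualized treatment rule in observational data using split-and-pooled de-correlated score. *Journal of Machine Learning Research*, 23.

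Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics*, 3.

Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. *Annals of Statistics*, 49.

Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Annals of Statistics*, 45.

Robins, J. M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics*, 45.

Shi, C., Song, R. and Lu, W. (2019). On testing conditional qualitative treatment effects. *Annals of Statistics*, 47.

Wu, Y. and Wang, L. (2021). Resampling-based confidence intervals for model-free robust inference on optimal treatment regimes. *Biometrics*, 77.

Wu, Y., Wang, L. and Fu, H. (2023). Model-assisted uniformly honest inference for optimal treatment regimes in high dimension. *Journal of the American Statistical Association*, 118.

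Zhang, B., Tsiatis, A. A., Laber, E. B. and Davidian, M. (2012). A robust method for estimating optimal treatment regimes. *Biometrics*, 68.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76.

Zhao, Y.-Q., Laber, E. B., Ning, Y., Saha, S. and Sands, B. E. (2019). Efficient augmentation and relaxation learning for individualized treatment rules using observational data. *Journal of Machine Learning Research*, 20. arXiv:1901.00663.
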